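# Exact Full Conformal Prediction for Smooth Linear Models via Sparse Corrections to Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction (CP) with leave-one-out scores retrains a model $N$ times per test point and candidate label. Influence functions reduce this cost to $O(Nd)$ for $d$ parameters, but in high dimension they can lose almost all coverage. We show that the approximation can be avoided for ridge-regularized linear models with bounded features and smooth, convex, Lipschitz losses, such as multinomial logistic regression. Our algorithms are randomized and exact up to a working precision. Running times hide logarithms and a polynomial in a computable condition number.

After one Hessian inversion and one pass over the data per query, any retrained score can be computed to accuracy $\delta$ in time $\tilde O(d/\delta)$, with no distributional assumption. This gives exact p-values in time $\tilde O(Nd)$ whenever the training scores do not crowd around the test score. That time is optimal for $d=N$ under the online matrix-vector conjecture.

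Prediction sets can be much cheaper than p-values. For incoherent data with well-spread scores, after polynomial preprocessing, we decide whether a p-value $p$ exceeds $\varepsilon$ in time $\tilde O(d/|p-\varepsilon|)$. We verify both conditions for binary logistic regression with isotropic Gaussian features, $d\asymp N$ and regularization of order $1/N$. In that model, if both labels have conditional probability bounded away from zero, the exact full CP set takes expected time $\tilde O(d)$. Up to logarithms, this is the prediction time of split CP.

## 1 Introduction

Full CP turns a learning algorithm into a set predictor with error probability at most $\varepsilon$, using every example for both training and calibration (Vovk et al. 2005). Its cost is the obstacle. In the deleted scheme, each candidate label requires $N$ new models, so a direct implementation takes at least $N^2d$ operations.

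Abad et al. (2023) proposed Approximate full CP (ACP), which predicts these models by influence functions in time $O(Nd)$. They bounded the error of the scores under regularity conditions and left validity open. Later work enlarges the sets by an error bound, proves asymptotic coverage, or guarantees coverage $1-2\varepsilon$ with further refits (Section 4). Approximation is hardest when each example has a constant effect on its own prediction, which is also when an in-sample calibration would be most misleading.

We ask whether the output of full CP itself can be computed at the cost of ACP. For smooth regularized linear models with a bounded condition number, we prove the following.

* **Retraining in sublinear time (Theorem 1).** After one pass over the data per query, each score is available to accuracy $\delta$ in time $\tilde O(d/\delta)$.
* **Exact p-values at the cost of ACP (Theorems 2 and 3).** The time is $\tilde O(Nd)$ if the scores are spread around the test score. For every training set, a suitable one-dimensional noise in the test point ensures this in expectation. A conditional lower bound matches this time when $d=N$.
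* **Exact sets at the prediction cost of split CP (Theorem 4 and Corollary 5).** Under incoherence and spacing conditions, and with heavier preprocessing, a typical decision takes time $\tilde O(d)$. We prove these conditions for high-dimensional logistic regression with Gaussian features.

Within this model class, conditions on the data affect only the running time. Correctness, and hence validity under exchangeability, does not depend on them.

The results rest on one observation. The error of an influence function is itself the influence of a perturbation of the training gradients, and this perturbation has bounded $\ell_1$ norm for all $N$ and $d$. It can therefore be replaced by a sparse random perturbation, whose support a sketch finds without reading the training set.

## 2 Preliminaries

### 2.1 Notation and full CP

The training set is $Z=(z_1,\dots,z_N)$, with $N\ge2$. A *query* $\hat z=z_{N+1}$ is a test object with a candidate label. Unmarked norms are Euclidean or operator norms, and $\|v\|_H^2=v^\top Hv$.

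**Underlying model.** An example $z_j$ determines a matrix $X_j\in\mathbb R^{L\times d}$ with $\|X_j\|\le1$, and a convex function $\varphi_j$ on $\mathbb R^L$. Its loss is $\ell(z_j,\theta)=\varphi_j(X_j\theta)$. This covers multinomial logistic regression, smooth robust regression, and last-layer or linearized training of a network. With regularization parameter $\lambda>0$ and $\Lambda=N\lambda$, the model $\theta_Z$ minimizes
$$F(\theta)=\sum_{j\le N}\ell(z_j,\theta)+\tfrac\Lambda2\|\theta\|^2 .$$
Put $H=\nabla^2F(\theta_Z)$, $W_j=\nabla^2\varphi_j(X_j\theta_Z)$ and $B_j=H^{-1}X_j^\top$.

**Full CP (deleted).** The nonconformity of $z_j$ under $\theta$ is $\psi_j(X_j\theta)$, where the function $\psi_j$ is determined by $z_j$. The default is $\psi_j=\varphi_j$. The scores and the p-value are
$$\alpha_i=\psi_i\big(X_i\theta_{Z\cup\{\hat z\}\setminus\{z_i\}}\big),\qquad p=\frac{\#\{i\le N+1:\alpha_i\ge\alpha_{N+1}\}}{N+1}.$$
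The label is included if $p>\varepsilon$. The test score $\alpha_{N+1}$ needs no retraining.

**Condition number.** Throughout, $\kappa\ge2$ is a number such that:

* **(A1)** $L$, $\|\nabla\varphi_j\|$ and $\|\nabla^2\varphi_j\|$ are at most $\kappa$, and $\nabla^2\varphi_j$ and $\psi_j$ are $\kappa$-Lipschitz, for all possible examples.
* **(A2)** $\Lambda\ge1/\kappa$.
* **(A3)** $\sum_{j\le N}X_j^\top X_j\preceq\kappa H$.

For losses satisfying (A1), every training set has a finite, computable $\kappa$. Condition (A2) permits $\lambda$ of order $1/N$, the order used in the experiments of Abad et al. Condition (A3) holds with a constant if the losses have curvature bounded below at the fitted values. It also holds with a constant if $\|\sum_jX_j^\top X_j\|=O(\Lambda)$, as for normalized isotropic Gaussian features with $d\gtrsim N$ and $\Lambda\gtrsim1$.

**Exactness and cost.** We count arithmetic operations and evaluations of $\psi_j,\nabla\varphi_j,\nabla^2\varphi_j$, and we take $\theta_Z$ as given. Fix a failure probability $\beta$ and a working precision $\tau$, both in $(0,1)$. Define $p_\tau$ like $p$, with the comparison $\alpha_i\ge\alpha_{N+1}-\tau$. We call an output $\hat p$ *exact* if $p\le\hat p\le p_\tau$. Thus $\hat p=p$ unless a score lies below $\alpha_{N+1}$ by at most $\tau$.

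We write $\mathcal L=\log(\kappa N/(\beta\tau))$. The letter $C$ denotes a quantity bounded by a fixed polynomial in $\kappa$, and $\tilde O$ hides a polynomial in $\kappa$ and $\mathcal L$.

### 2.2 Influence functions

ACP approximates $\theta_{Z\cup\{\hat z\}\setminus\{z_i\}}-\theta_Z$ by
$$-H^{-1}\nabla\ell(\hat z,\theta_Z)+H^{-1}\nabla\ell(z_i,\theta_Z).\tag{1}$$
Its indirect version evaluates the loss at the shifted model. Its direct version also linearizes the loss.

**A warm-up example.** Take $\Lambda=1$ and the logistic loss $\varphi(yx^\top\theta)$, where $\varphi(t)=\log(1+e^{-t})$. Let $x$ be a uniformly random standard basis vector. With probability at least $1-N^2/d$, all $N+1$ objects are distinct, and then $\kappa=2$ is admissible.

In this case every training margin equals the root $b>0$ of $b=-\varphi'(b)$. Write $w=\varphi''(b)$. Both versions of ACP give the query the score $\varphi(0)$. The indirect training scores are $\varphi(bw/(1+w))<\varphi(0)$. The direct ones are
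$$\varphi(b)+\frac{b^2}{1+w}<\varphi(b)-b\varphi'(b)\le\varphi(0).$$
So ACP returns the empty set for every $\varepsilon\ge1/(N+1)$, although the problem is well conditioned.

## 3 Exact full Conformal Prediction

### 3.1 Approach

**An exact influence formula.** Define the remainder
$$\nu_j(u)=\nabla\varphi_j(X_j\theta_Z+u)-\nabla\varphi_j(X_j\theta_Z)-W_ju,\qquad\|\nu_j(u)\|\le\kappa\|u\|^2 .$$
The optimality condition for $\Delta=\theta_{Z\cup\{\hat z\}\setminus\{z_i\}}-\theta_Z$ reads
$$\Delta=-H^{-1}\nabla\ell(\hat z,\theta_Z+\Delta)+H^{-1}\nabla\ell(z_i,\theta_Z+\Delta)-\sum_{j\le N}B_j\nu_j(X_j\Delta).\tag{2}$$
Formula (1) freezes the two gradients and drops the sum. The sum need not be small. However, Lemma 1 in the appendix implies $\sum_j\|\nu_j(X_j\Delta)\|\le C$.

**Sampling the correction.** We solve (2) by a damped iteration that keeps term $j$ with probability $\min\{1,m\|X_j\Delta\|^2\}$. At most $Cm$ terms survive on average, and a precomputed sketch finds them in time $\tilde O(md)$.

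The resulting error in $\Delta$ is of order $m^{-1/2}$. The error in any one prediction is only of order $1/m$, because large terms are always kept and the small ones contribute independent errors of size $1/m$.

> **Algorithm 1: Score$(i,\delta)$**
>
> 1. Let $m$ be the least power of two above $C\mathcal L/\delta$. Set $\Delta_0=0$.
> 2. For $k=0,\dots,T-1$, use the $k$-th stored sketch for $m$ to draw a set $S_k$ that contains each $j\le N$ independently with probability $\pi_j=\min\{1,m\|X_j\Delta_k\|^2\}$. If $m>N$, take all $\pi_j=1$ instead. With $\theta_k=\theta_Z+\Delta_k$, set
> $$\Delta_{k+1}=\Delta_k-\eta\Big(\Delta_k+B_{N+1}\nabla\varphi_{N+1}(X_{N+1}\theta_k)-B_i\nabla\varphi_i(X_i\theta_k)+\sum_{j\in S_k}\frac{B_j\nu_j(X_j\Delta_k)}{\pi_j}\Big).$$
> 3. Return $\psi_i(X_i(\theta_Z+\Delta_T))$.

Here $\eta=1/C$ and $T=C\mathcal L$, with constants chosen in Appendix B.3. The probability $\pi_j$ is only evaluated for indices proposed by the sketch.

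**Refining each comparison.** A p-value needs only the signs of $\alpha_i-\alpha_{N+1}$, and most signs can be read at low accuracy.

> **Algorithm 2: Exact p-value**
>
> 1. Compute $\alpha_{N+1}$ and $B_{N+1}$.
> 2. For each $i\le N$, compute $\hat\alpha_i=\text{Score}(i,\delta)$ for $\delta=1,\frac12,\frac14,\dots$, until $|\hat\alpha_i-\alpha_{N+1}|>\delta$ or $\delta\le\tau/2$. Count $i$ if $\hat\alpha_i\ge\alpha_{N+1}-\delta$ at that point.
> 3. Return $\hat p=(1+\text{count})/(N+1)$.

### 3.2 Theoretical analysis

All statements assume (A1)–(A3). The proofs are in Appendix B.

#### Retraining in sublinear time

**Theorem 1.** *There is a preprocessing step that takes time $\tilde O(Nd\min\{N,d\})$ and stores $\tilde O(Nd)$ numbers, after which the following holds for every query. The matrix $B_{N+1}$ can be computed in time $\tilde O(Nd)$. Given this matrix, for every $i\le N$ and $\delta\in[\tau/4,1]$, Algorithm 1 runs in time*
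$$\tilde O\big(d\min\{1/\delta,N\}\big)$$
*and returns $\alpha_i$ to within $\delta$ with probability at least $1-\beta$.*

The preprocessing is dominated by the Hessian computation that ACP also performs.

#### Exact p-values and validity

The difficulty of a query is measured by
$$\Phi(\hat z)=\sum_{i\le N}\min\Big\{N,\frac1{|\alpha_i-\alpha_{N+1}|}\Big\}.$$
If the $k$-th closest score is at distance about $k/N$ from $\alpha_{N+1}$, then $\Phi=O(N\log N)$. The rate $1/\delta$ matters here: the usual Monte Carlo rate $1/\delta^2$ would give $N^{3/2}$.

Call a random query *$c$-noisy* if its loss is $\varphi((X+\sigma E)\theta+\sigma b)$, where $\sigma$ is uniform on $[0,1]$, the other quantities are fixed, and for all $\sigma\in[0,1]$,
$$\|X+\sigma E\|\le1,\qquad\|E\theta_Z+b\|\le1,\qquad\Big|\frac{d}{d\sigma}\varphi\big((X+\sigma E)\theta_Z+\sigma b\big)\Big|\ge c .$$
This describes noise in one direction of the features or the response, to which the fitted loss is sensitive.

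**Theorem 2.**

1. *For every $Z$ and $\hat z$, with probability at least $1-\beta$, Algorithm 2 returns an exact p-value in time $\tilde O\big(d(N+\Phi(\hat z))\big)$.*
2. *If $z_1,\dots,z_{N+1}$ are exchangeable, then $\Pr(\hat p+\beta\le\varepsilon)\le\varepsilon$ for every $\varepsilon\in[0,1]$.*
3. *Let $\psi_j=\varphi_j$. For every $Z$ and every $c$-noisy query,*
$$\mathbb E\,\Phi(\hat z)\le N\Big(1+\frac{4\log N}{c}+\frac{e^{C}}{c^2}\Big).$$

For fixed $\kappa$ and $c$, exact p-values therefore cost the same as ACP's, up to logarithms. The training set may contain duplicates, clusters and high-leverage points, and $d$ may exceed $N$.

#### Optimality

The online matrix-vector (OMv) conjecture concerns a Boolean $n\times n$ matrix and $n$ vectors that arrive one at a time. It states that the products cannot be computed online, with error probability at most $1/3$, in total time $O(n^{3-a})$ for any $a>0$ (Henzinger et al. 2015).

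**Theorem 3.** *Assume the OMv conjecture and fix $a>0$. No algorithm with polynomial preprocessing computes exact p-values, with $\tau=N^{-15}$ and $\beta=N^{-17}$, in time $O((Nd)^{1-a})$ per query. This holds even for $d=N$, $\kappa=3$ and queries with $\Phi(\hat z)=O(N)$.*

#### Exact prediction sets in sublinear time

The lower bound concerns worst-case queries. A prediction set only requires comparing $p$ with $\varepsilon$, and most queries are far from that boundary.

Let $\theta_{-i}$ minimize $F-\ell(z_i,\cdot)$, and let $H_i$ be the Hessian of this objective at $\theta_{-i}$. Define
$$\mu_i=\max_{j\le N+1,\ j\ne i}\|X_iH_i^{-1}X_j^\top\| .$$
For $\rho\ge1$, call $(Z,\hat z)$ *$\rho$-regular* if:

* **(R1)** $\mu_i\le\rho/\sqrt N$ for all $i\le N$.
* **(R2)** Every interval of length $1/N$ contains at most $\rho$ of $\alpha_1,\dots,\alpha_N$.

Condition (R1) restricts the influence of an example on the others. Its influence on itself may remain of order one.

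**Theorem 4.** *Assume also that each $\nabla^3\varphi_j$ is $\kappa$-Lipschitz, and fix $\rho\ge1$. There is an algorithm with polynomial preprocessing that, for every $Z$, $\hat z$ and $\varepsilon$, with probability at least $1-\beta$, includes the label if $p>\varepsilon$ and excludes it if $p_\tau\le\varepsilon$. If $(Z,\hat z)$ is $\rho$-regular, its expected time is*
$$\tilde O\Big(\rho^6\,d\,\min\Big\{N,\frac1{|p-\varepsilon|}\Big\}\Big).$$

The p-value of the true label is essentially uniform, so the last factor averages to a logarithm.

**Corollary 5.** *Consider binary logistic regression with $\Lambda$ fixed, $c_1N\le d\le c_2N$ for constants $c_1,c_2>0$, and $\beta,\tau\ge N^{-O(1)}$. Use the negative margin as the score; it gives the same p-values as the loss. Let the examples be i.i.d., with $x\sim\mathcal N(0,I/(4d))$ conditioned on $\|x\|\le1$ and an arbitrary conditional law of $y\in\{\pm1\}$.*

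*For every $\varepsilon$, the algorithm of Theorem 4 with a suitable $\rho=O(\log N)$ decides the true label in expected time $d\cdot\mathrm{polylog}\,N$. The same bound holds for the whole prediction set if $\Pr(y\mid x)$ is bounded below by a positive constant, or if $\varepsilon$ is drawn uniformly from $[0,1]$.*

Reading the test object already takes time $d$.

## 4 Related work

Exact shortcuts for full CP are known for ridge regression (Nouretdinov et al. 2001), the lasso (Lei 2019), and models with incremental and decremental updates (Cherubin et al. 2021). They use algebraic structure that logistic regression lacks. Ndiaye and Takeuchi (2019) reduce the number of candidate labels to be fitted, which complements our savings in $N$.

ACP was extended to network regression by Tailor et al. (2025). Ndiaye (2022), Lee and Zhang (2025) and Razafindrakoto et al. (2026) obtain valid supersets from stability or approximation bounds. Bhattacharyya et al. (2026) correct general approximations to coverage $1-2\varepsilon$, typically at $N$ times their cost. Amann (2025) gives a shortcut with asymptotic guarantees under stability. Several of these methods cover more models than ours, but they do not return the full CP output.

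A Newton step approximates leave-one-out predictions to accuracy $\tilde O(d^{-1/2})$ for proportional Gaussian designs (Rad and Maleki 2020). Cong and Liu (2026) apply this to the jackknife+, and Rubinstein and Hopkins (2026) give local error bounds. In these methods the data determine the accuracy. The closest result to Theorem 1 is by Gunn (2026), who sketches the effect of deletions on general learning algorithms to a chosen accuracy $\delta$, with overhead $\tilde O(1/\delta^2)$, under a stability assumption. Theorem 1 treats a narrower class, handles an unseen added point, and has rate $1/\delta$.

Our tools have precedents:

* The sampler combines precision sampling (Andoni et al. 2011) with CountSketch (Charikar et al. 2002) and standard bit tests. Related sketches accelerate interior point methods (van den Brand et al. 2020).
* Hessian-based control variates appear in Gower et al. (2018), and our linearization of the noisy iteration follows Polyak and Juditsky (1992).
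* Refining only the undecided comparisons is familiar from nested simulation (Giles and Haji-Ali 2019).

## 5 Conclusion and Future Work

For well-conditioned smooth linear models with spread-out scores, a sparse correction to influence functions recovers exact full CP at the asymptotic cost of ACP. For regular data, typical exact decisions cost only polylogarithmically many model evaluations.

These are complexity results, and we report no experiments. Our polynomials in $\kappa$ have high degree, and the constant in Theorem 2(3) is exponential. The preprocessing for Theorem 4 includes all $N$ leave-one-out fits. Reducing these costs, and treating nonsmooth losses or networks that learn their features, remain open.

## Appendix A: Time complexity

| Method | Preprocessing, given $\theta_Z$ | Per candidate label | Output |
|---|---|---|---|
| Direct full CP | none | $N$ refits | exact p-value |
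| ACP | $\tilde O(Nd\min\{N,d\})$ | $\tilde O(Nd)$ | approximation |
| Theorem 2, if $\Phi=\tilde O(N)$ | $\tilde O(Nd\min\{N,d\})$ | $\tilde O(Nd)$ | exact p-value |
| Corollary 5, under its assumptions | polynomial | $\tilde O(d)$ expected | exact decision |

Let $X$ stack $X_1,\dots,X_N$, and let $W$ be block diagonal with blocks $W_j$. The matrix $(B_1,\dots,B_N)$ equals
$$H^{-1}X^\top=X^\top(WXX^\top+\Lambda I)^{-1}.$$
The cheaper of these two formulas takes time $\tilde O(Nd\min\{N,d\})$. The best constant in (A3) is the top eigenvalue of $H^{-1}X^\top X$, or equivalently of $XH^{-1}X^\top$. Traces of repeated squares of the smaller matrix give it within a factor of two in the same time. Finally,
$$H^{-1}v=\Lambda^{-1}\Big(v-\sum_{j\le N}B_jW_jX_jv\Big),$$
so $B_{N+1}$ takes time $\tilde O(Nd)$.

## Appendix B: Proofs

"With high probability" (w.h.p.) means with probability at least $1-e^{-a\mathcal L}$, where the constant $a$ can be made as large as needed. A query involves polynomially many such events in $\kappa,N,\mathcal L$. Their total failure probability is therefore at most $\min\{\beta,N^{-2}\}$, and different scores can share the same sketches.

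We use the Johnson–Lindenstrauss (JL) lemma in this form: a scaled random sign matrix with $O(\mathcal L/u^2)$ rows preserves the inner product of two fixed vectors $v,v'$ up to $u\|v\|\|v'\|$ w.h.p.

### B.1 Geometry of one addition and one deletion

Conditions (A2) and (A3) give the first two inequalities below. The third is dual to the second.
$$\|v\|^2\le\kappa\|v\|_H^2,\qquad\sum_{j\le N+1}\|X_jv\|^2\le2\kappa\|v\|_H^2,\qquad\Big\|\sum_{j\le N+1}X_j^\top w_j\Big\|_{H^{-1}}^2\le2\kappa\sum_j\|w_j\|^2.\tag{3}$$
An *edited objective* is $G=F+s\,\ell(\hat z,\cdot)-t\,\ell(z_i,\cdot)$ with $s,t\in[0,1]$ and $i\le N$. It is $\Lambda$-strongly convex.

**Lemma 1.** *Let $G$ be an edited objective with minimizer $\theta_Z+\Delta^*$.*

*(a) If $\|\theta-\theta_Z\|_H\le r$, then $H/(4\kappa^2+\kappa^5r^2)\preceq\nabla^2G(\theta)\preceq3\kappa^2H$. Hence, for $\theta,\theta'$ within $H$-distance $\mathrm{poly}(\kappa)$ of $\theta_Z$,*
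$$\|\theta-\theta'\|_H\le C\|\nabla G(\theta)-\nabla G(\theta')\|_{H^{-1}}.\tag{4}$$

*(b) $\|\Delta^*\|\le2\kappa^2$ and $\|\Delta^*\|_H\le R:=8\kappa^5$.*

*Proof.* Write $Q(\Delta)=\nabla^2G(\theta_Z+\Delta)$. The upper bound in (a) follows from (3). The edit lowers the Hessian by at most $\kappa I$, and $I\preceq\kappa Q(\Delta)$. Since each $\nabla^2\varphi_j$ is $\kappa$-Lipschitz,
$$(1+\kappa^2)\,v^\top Q(\Delta)v\ge\|v\|_H^2-\kappa\sum_{j\le N}\|X_j\Delta\|\,\|X_jv\|^2.\tag{5}$$
Suppose $\|\Delta\|_H\le r$. By Cauchy–Schwarz and (A3), the subtracted term is at most
$$\kappa^2r\|v\|\|v\|_H\le\tfrac12\|v\|_H^2+\tfrac12\kappa^5r^2\,v^\top Q(\Delta)v .$$
This proves the lower bound. Integrating along a segment gives (4).

For (b), $\|\nabla G(\theta_Z)\|\le2\kappa$, so $\|\Delta^*\|\le2\kappa^2$ and
$$\int_0^1\Delta^{*\top}Q(a\Delta^*)\Delta^*\,da=-\langle\nabla G(\theta_Z),\Delta^*\rangle\le4\kappa^3 .$$
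Apply (5) with $\Delta=a\Delta^*$ and $v=\Delta^*$. The subtracted term is at most $2a\kappa^4\|\Delta^*\|_H^2$. The integrand is thus at least $\|\Delta^*\|_H^2/(2+2\kappa^2)$ for $a\le1/(4\kappa^4)$, and it is nonnegative elsewhere. Hence $\|\Delta^*\|_H^2\le32\kappa^7(1+\kappa^2)\le R^2$. ∎

### B.2 The sampler

**Lemma 2.** *Let $M_1,\dots,M_N\in\mathbb R^{L\times d}$ and $A\ge1$, and let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. In time $\tilde O((N+A)d)$ one can build a random data structure with query time $\tilde O(Ad)$ and the following property. For each fixed $b\in\mathbb R^d$, w.h.p. it returns either*
$$S(b)=\{j:U_j\le\|M_jb\|^2\}$$
*or "overflow", and the latter only if $\sum_j\|M_jb\|^2>A$.*

*Proof.* Store a JL sketch with $O(\mathcal L)$ rows of the stacked matrices $M_j$. It estimates $\sum_j\|M_jb\|^2$ within a factor of two. Report overflow if the estimate exceeds $2A$. Otherwise we may assume that the sum is at most $4A$.

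Put $y_j=M_jb/\sqrt{U_j}$, so that $S(b)=\{j:\|y_j\|\ge1\}$. For $0<\pi<1$,
$$\mathbb E\min\{1,\pi/U_j\}=\pi+\pi\log(1/\pi)\le\pi(1+\log N)+1/N ,$$
and the final bound also holds for $\pi\ge1$. By a Chernoff bound, w.h.p.
$$\sum_j\min\{1,\|y_j\|^2\}\le Y:=O(A\mathcal L).$$
Condition on values $U_j$ with this property.

Write each index with $n_0=\lceil\log_2N\rceil$ bits. Hash the indices independently into $\lceil10n_0Y\rceil$ buckets, and give them independent random signs. For each bucket, bit position and bit value, store the signed sum of $M_j/\sqrt{U_j}$ over the matching indices. On a query, multiply the stored matrices by $b$. Decode one index per bucket by choosing, at each position, the bit value whose vector has the larger norm.

Fix $j\in S(b)$. Another member of $S(b)$ shares its bucket with probability at most $1/10$. The nonmembers contribute a total expected squared norm of at most $1/10$ to the $2n_0$ vectors of that bucket. By Markov's inequality, with probability at least $3/5$ each of these contributions has norm below $1/2$. So $j$ is decoded with probability at least $1/2$.

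Repeat the hashing $O(\mathcal L)$ times, and test every decoded index directly for membership in $S(b)$. ∎

### B.3 Proof of Theorem 1

For each power of two $m\le N$, build $T$ independent samplers with $M_j=\sqrt m\,X_j$ and $A=4\kappa R^2m$. Together with Appendix A, this gives the stated time and space bounds. It remains to prove accuracy.

Let $G$ be the edited objective with $s=t=1$, and put $e_k=\Delta_k-\Delta^*$. By Lemma 1, choose $C_1\ge2$ such that $H/C_1\preceq\nabla^2G\preceq C_1H$ within $H$-distance $2R$ of $\theta_Z$. Set $\eta=1/C_1$ and $\gamma=1-C_1^{-2}$.

We analyze the ideal process in which every sampler returns $S(\Delta_k)$. The vector $\Delta_k$ is independent of the $k$-th sampler. By Lemma 2, the actual process therefore agrees with the ideal one w.h.p. for as long as $\|e_k\|_H\le R$.

The update is $\Delta_{k+1}=\Delta_k-\eta H^{-1}\nabla G(\theta_k)-\eta\xi_k$, where
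$$\xi_k=\sum_{j\le N}B_j\zeta_{kj},\qquad\zeta_{kj}=\Big(\frac{\mathbf 1\{j\in S_k\}}{\pi_j}-1\Big)\nu_j(X_j\Delta_k),$$
and $\zeta_{kj}=0$ if $\pi_j\in\{0,1\}$. Given the past, the $\zeta_{kj}$ are independent and centered. They always satisfy
$$\|\zeta_{kj}\|\le\kappa/m .\tag{6}$$

*Step 1: the error in norm.* Suppose $\|e_k\|_H\le R$. Then $\mathbb E|S_k|\le Cm$, and $|S_k|\le Cm$ w.h.p. because $m\ge\mathcal L$. Consequently
$$\sum_j\|\zeta_{kj}\|\le\frac{\kappa|S_k|}{m}+\sum_j\|\nu_j(X_j\Delta_k)\|\le C .$$
By (3) and (6), $\|\xi_k\|_H^2\le C/m$.

Let $\bar Q_k$ be the average of $\nabla^2G$ between $\theta_k$ and the minimizer. Then
$$e_{k+1}=(I-\eta H^{-1}\bar Q_k)e_k-\eta\xi_k .$$
The matrix in parentheses has $H$-operator norm at most $\gamma$, so $\|e_{k+1}\|_H\le\gamma\|e_k\|_H+C/\sqrt m$. For $m\ge C$, this preserves the bound $\|e_k\|_H\le R$, which holds at $k=0$. Thus w.h.p., for all $k\le T$,
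$$\|e_k\|_H\le\gamma^kR+C/\sqrt m .\tag{7}$$

*Step 2: the error in a fixed direction.* Let $Q^*$ be the Hessian of $G$ at its minimizer, and let $J=I-\eta H^{-1}Q^*$. This matrix is deterministic. Put $\xi_k'=H^{-1}(\bar Q_k-Q^*)e_k$. For any $v$,
$$v^\top(\bar Q_k-Q^*)e_k\le\kappa\|v\|\sum_{j\le N+1}\|X_je_k\|^2 ,$$
so $\|\xi'_k\|_H\le C\|e_k\|_H^2$. Unrolling the recursion gives
$$e_T=J^Te_0-\eta\sum_{k<T}J^{T-1-k}\xi_k'-\eta\sum_{k<T}J^{T-1-k}\xi_k ,$$
where the superscripts on $J$ denote powers. By (7), the first two terms have $H$-norm at most $C(\gamma^T+1/m)$.

Let $q$ be a row of $X_i$. By (3), we can write $\langle q,J^{T-1-k}\xi_k\rangle=\sum_j\langle c_{kj},\zeta_{kj}\rangle$ with deterministic coefficients satisfying $\sum_j\|c_{kj}\|^2\le C\gamma^{2(T-1-k)}$. Order the terms by $k$ and then by $j$. They are martingale differences bounded by $\kappa\|c_{kj}\|/m$, and the squares of these bounds sum to at most $C/m^2$. Azuma's inequality, applied to each row, gives w.h.p.
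$$\|X_ie_T\|\le C\big(\gamma^T+\sqrt{\mathcal L}/m\big).$$
Since $\psi_i$ is $\kappa$-Lipschitz, the choices $T=C\mathcal L$ and $m\ge C\mathcal L/\delta$ give accuracy $\delta$. If $m>N$ there is no noise, and $\|e_T\|_H\le\gamma^TR$. ∎

### B.4 Proof of Theorem 2

*Parts 1 and 2.* Suppose that all calls to Algorithm 1 are accurate. A comparison that stops with $|\hat\alpha_i-\alpha_{N+1}|>\delta$ has the correct sign. Any other comparison has $|\alpha_i-\alpha_{N+1}|\le2\delta\le\tau$ and is counted. Hence $p\le\hat p\le p_\tau$.

Comparison $i$ stops at the latest when $\delta<|\alpha_i-\alpha_{N+1}|/2$, so Theorem 1 gives the time bound. The time is never more than $\tilde O(N^2d)$.

For $\varepsilon\ge\beta$, validity of full CP gives $\Pr(\hat p\le\varepsilon-\beta)\le\Pr(p\le\varepsilon-\beta)+\beta\le\varepsilon$. For $\varepsilon<\beta$ the event is empty.

*Part 3.* We first show that a fixed perturbation cannot strongly move many leave-one-out predictions. Let $\theta_i(t)$ minimize $F+\ell(\hat z,\cdot)-t\,\ell(z_i,\cdot)$, and let $Q_i(t)$ be the Hessian there.

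**Lemma 3.** *For every $q\in\mathbb R^d$, $\ \sum_{i\le N}\|X_iQ_i(1)^{-1}q\|^2\le e^C\|q\|^2$.*

*Proof.* Neither $\theta_i(0)$ nor $Q=Q_i(0)$ depends on $i$. Define
$$D_i(t)=\theta_i(t)-\theta_i(0),\qquad M(t)=\sup_{\|q\|\le1}\sum_i\langle q,D_i(t)\rangle^2 .$$
Then $\sum_i\|X_jD_i(t)\|^2\le LM(t)$ for every $j$. Moreover,
$$Q-Q_i(t)=\sum_{j\le N+1}X_j^\top E_{ij}X_j,\qquad\|E_{ij}\|\le\kappa\|X_jD_i(t)\|+\kappa\mathbf 1\{j=i\}.$$
With $v=Q^{-1}q$, we have $Q_i(t)^{-1}q=v+Q_i(t)^{-1}(Q-Q_i(t))v$. By Lemma 1 and (3),
$$\|X_iQ_i(t)^{-1}q\|^2\le C\|X_iv\|^2+C\sum_j\|X_jD_i(t)\|^2\|X_jv\|^2 .$$
Summing over $i$ gives
$$\sum_i\|X_iQ_i(t)^{-1}q\|^2\le C(1+M(t))\|q\|^2.\tag{8}$$
Implicit differentiation gives $\theta_i'(t)=Q_i(t)^{-1}X_i^\top\nabla\varphi_i(X_i\theta_i(t))$. Cauchy–Schwarz and (8) then imply $M(t)\le C\int_0^t(1+M(u))\,du$. By Grönwall's inequality, $1+M(1)\le e^C$. Substitute this in (8). ∎

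Now let the query depend on $\sigma$. Then
$$\frac{d\theta_i(1)}{d\sigma}=-Q_i(1)^{-1}\Big[E^\top\nabla\varphi+(X+\sigma E)^\top\nabla^2\varphi\,\big(E\theta_i(1)+b\big)\Big].$$
We have $\|E\|\le2$, and $\|E\theta_i(1)+b\|\le1+4\kappa^2$ by Lemma 1(b). The bracket is therefore a combination, with coefficients at most $C$, of the $2L$ rows of $E$ and $X+\sigma E$. These rows do not depend on $i$. Lemma 3 gives $\sum_{i\le N}\alpha_i'(\sigma)^2\le D:=e^C$.

By continuity, $\alpha_{N+1}'$ has constant sign. Reversing $\sigma$ if necessary, assume $\alpha_{N+1}'\ge c$. Let $g_i=\alpha_{N+1}-\alpha_i$ and $n_u(\sigma)=\#\{i\le N:|g_i(\sigma)|\le u\}$. The integral $\int_0^1\mathbf 1\{|g_i|\le u\}\,g_i'\,d\sigma$ is the increment of $g_i$ clipped to $[-u,u]$, so it is at most $2u$. Summing over $i$,
$$c\,\mathbb En_u\le2Nu+\mathbb E\sqrt{Dn_u}\le2Nu+\frac c2\,\mathbb En_u+\frac D{2c}.$$
Thus $\mathbb En_u\le4Nu/c+D/c^2$. The claim follows from $\Phi\le N+\int_1^Nn_{1/a}\,da$. ∎

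### B.5 Proof of Theorem 3

We use the following consequence of the OMv conjecture (Henzinger et al. 2015). Even after polynomial preprocessing of $M\in\{0,1\}^{n\times n}$, one cannot decide whether $u^\top Mw>0$ for $n$ online pairs $u,w\in\{0,1\}^n$, with error probability at most $1/3$, in total time $O(n^{3-a'})$ for any $a'>0$.

Let $f$ be the even function with $f(0)=0$ whose second derivative equals $1$ on $[0,2]$, falls linearly to $0$ at $3$, and vanishes beyond. Use $f(x^\top\theta-y)$ as loss and score, with $\Lambda=1$ and $N=d=2n+1$. Put
$$\bar M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad P=n^{-4}(I+n^{-4}\bar M).$$
The training set contains a probe $z_1$, with object $(1,0)$ and response $1$. It also contains the $2n$ objects $(0,P_j)$, each with response $0$, where $P_j$ is a column of $P$.

Given $u,w$, let $v=(u,w)/(2n)$. Query the object $(1/2,v)$ with a response $y\in[1/2,1]$. Each of the corresponding ridge regression objectives is at most $1$ at $\theta=0$. Its minimizer therefore has norm and training residuals at most $\sqrt2$, and it also minimizes our objective. Conditions (A1)–(A3) hold with $\kappa=3$. A Neumann expansion gives
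$$h:=v^\top(I+P^2)^{-1}v=(1-n^{-8})\|v\|^2-n^{-14}\,u^\top Mw+O(n^{-15}).\tag{9}$$

Since $\theta_Z=(1/2,0)$, the absolute deleted residual of the query is $y-1/4$. By the Sherman–Morrison formula, that of the probe is $1-2y/(5+4h)$. All other deleted residuals are $O(n^{-4})$. For large $n$ we therefore have $\Phi=O(N)$. The p-value is $2/(N+1)$ if
$$y\le y^*:=\frac{5(5+4h)}{4(7+4h)},$$
and it is $1/(N+1)$ otherwise.

For $h\in[0,1/2]$ we have $y^*\in[1/2,1]$ and $dy^*/dh\ge10/81$. Binary search with $O(\log n)$ exact p-values thus finds $h$ within $O(n^{-15})$. By (9), this determines the integer $u^\top Mw$.

All inputs have $O(\log n)$ bits per entry. Over the $n$ pairs there are $O(n^{16})$ possible queries, so a union bound covers the adaptive search. The total time would be $O(n^{3-2a}\log n)$, apart from $O(n^2\log n)$ to form the queries. This contradicts the conjecture. ∎

### B.6 Proof of Theorem 4

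Precompute $\theta_{-i}$, the matrices $\Gamma_i=X_iH_i^{-1}$, and the sorted values $a_i=\psi_i(X_i\theta_{-i})$. The next lemma shows that one sparse correction serves all incoherent points at once.

**Lemma 4.**

*(a) $|\alpha_i-a_i|\le C_2\mu_i$, where $1\le C_2\le\mathrm{poly}(\kappa)$.*

*(b) Fix $m\ge C\mathcal L$, and allow preprocessing polynomial also in $m$. A shared computation of time $\tilde O(md)$, followed by $\tilde O(d)$ time per index, gives estimates that satisfy w.h.p.*
$$|\hat\alpha_i-\alpha_i|\le C\mathcal L\,\mu_i(\mu_i+m^{-1/2}).$$

*Proof.* Fix $i$ and let $D=\theta_{Z\cup\{\hat z\}\setminus\{z_i\}}-\theta_{-i}$, so that $\|D\|_H\le2R$. Define $\nu_j^i$ like $\nu_j$, but expanded around $\theta_{-i}$. The optimality condition gives
$$X_iD=-\sum_{j\le N+1,\ j\ne i}\Gamma_iX_j^\top w_j,\tag{10}$$
where $w_j=\nu^i_j(X_jD)$ for $j\le N$, and $w_{N+1}=\nabla\varphi_{N+1}(X_{N+1}(\theta_{-i}+D))$. By (3), $\sum_j\|w_j\|\le C$. Hence $\|X_iD\|\le C\mu_i$, which proves (a).

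*Step 1: deleting $z_i$ barely moves the other predictions.* Let $F_i=F-\ell(z_i,\cdot)$, $v=\theta_Z-\theta_{-i}$ and $v^\circ=-H_i^{-1}\nabla\ell(z_i,\theta_Z)$. Then $\|v^\circ\|_H\le C$, and $\|X_jv^\circ\|\le\kappa\mu_i$ for $j\ne i$. Also,
$$\nabla F_i(\theta_{-i}+v^\circ)-\nabla F_i(\theta_Z)=\sum_{j\le N,\ j\ne i}X_j^\top\nu_j^i(X_jv^\circ).$$
By (3), this vector has $H^{-1}$-norm at most $C(\sum_{j\ne i}\|X_jv^\circ\|^4)^{1/2}\le C\mu_i$. By (4), $\|v-v^\circ\|_H\le C\mu_i$. Therefore
$$\|X_jv\|\le C\mu_i\quad\text{for all }j\le N+1,\ j\ne i.\tag{11}$$

*Step 2: $D$ barely depends on $i$.* Let $\theta_Z+\Delta^+$ minimize $G=F+\ell(\hat z,\cdot)$. Subtract the second of these identities from the first:
$$\nabla G(\theta_Z+D)=\nabla F(\theta_Z+D)-\nabla F(\theta_Z)+\nabla\ell(\hat z,\theta_Z+D),$$
$$0=\nabla F_i(\theta_{-i}+D)-\nabla F_i(\theta_{-i})+\nabla\ell(\hat z,\theta_{-i}+D).$$
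The ridge terms cancel, leaving $\nabla G(\theta_Z+D)=\sum_jX_j^\top r_j$. Here $\|r_i\|\le\kappa\|X_iD\|$, $\|r_{N+1}\|\le\kappa\|X_{N+1}v\|$, and $\|r_j\|\le\kappa\|X_jv\|\|X_jD\|$ for the other indices. By (3), (4), (11) and the bound on $X_iD$,
$$\|D-\Delta^+\|_H\le C\mu_i.\tag{12}$$

*Step 3: approximating $\Delta^+$ without a pass over the data.* We run the iteration of Algorithm 1 with parameter $m$, without the deletion term and without forming $B_{N+1}$. Represent the iterate as $\Delta_k=B_{N+1}c_k+\Delta_k'$, where $c_k$ collects the query gradients and $\Delta_k'$ collects the sampled terms. Maintain $c_k$, $\Delta_k'$ and $b_k=H\Delta_k$ explicitly, using $HB_j=X_j^\top$.

For $j\le N$ we have $X_j\Delta_k=B_j^\top b_k$, so we use samplers with $M_j=\sqrt mB_j^\top$. For the query,
$$X_{N+1}\Delta_k=Kc_k+X_{N+1}\Delta_k',\qquad K=X_{N+1}H^{-1}X_{N+1}^\top .$$
A stored JL sketch of $H^{-1/2}$ with $\tilde O(m)$ rows gives $\hat K$ with $\|\hat K-K\|\le m^{-1/2}$ w.h.p. We use $\hat K$ in place of $K$.

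Since $c_{k+1}=(1-\eta)c_k-\eta\nabla\varphi_{N+1}(\cdot)$, we always have $\|c_k\|\le\kappa$. The substitution therefore adds an error of $H$-norm at most $C/\sqrt m$ per step, and the proof of (7) applies unchanged. With (12), we obtain w.h.p.
$$\|\Delta_T\|_H\le2R,\qquad\|\Delta_T-D\|_H\le C(\mu_i+m^{-1/2}).\tag{13}$$

*Step 4: the estimate.* Let $\bar w_j=\nu_j(X_j\Delta_T)$ for $j\le N$. Let $\bar w_{N+1}$ be $\nabla\varphi_{N+1}$ at the final iterate, computed with $\hat K$. As $\nabla^2\varphi_j$ and $\nabla^3\varphi_j$ are Lipschitz,
$$\|\nu_j^i(u)-\nu_j(u')\|\le\kappa\|X_jv\|\|u\|^2+\kappa(\|u\|+\|u'\|)\|u-u'\| .$$
By (3), (11), (13) and Cauchy–Schwarz,
$$\sum_{j\le N+1,\ j\ne i}\|w_j-\bar w_j\|\le C(\mu_i+m^{-1/2}).$$
Replacing $w$ by $\bar w$ in (10) thus costs at most $C\mu_i(\mu_i+m^{-1/2})$.

Use one fresh sampler to replace $\bar w_j$ by $\hat w_j=\mathbf 1\{j\in S\}\bar w_j/\pi_j$ for $j\le N$, and set $\hat w_{N+1}=\bar w_{N+1}$. The further error in (10) is a sum of independent centered terms. By (6), they are bounded by $\kappa\mu_i/m$ and have total variance at most $C\mu_i^2/m$. By Bernstein's inequality, this error is at most $C\mathcal L\mu_i/\sqrt m$ w.h.p.

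Compute $\hat b=\sum_jX_j^\top\hat w_j$ once. For each requested $i$, return
$$\hat\alpha_i=\psi_i\big(X_i\theta_{-i}-\Gamma_i(\hat b-X_i^\top\hat w_i)\big).\qquad∎$$

**The algorithm.** Run rounds $\omega=1,\frac12,\frac14,\dots$ while $\omega\ge1/N$. Each round either aborts or returns an interval containing $p$. Stop as soon as an interval decides whether $p>\varepsilon$. After an abort, or after the last round, use Algorithm 2. We show that on regular inputs a round does not abort, takes time $\tilde O(\rho^3d/\omega)$, and returns an interval of length $\tilde O(\rho^3\omega)$.

Put $\mu=\rho/\sqrt N$. Preprocessing checks that $\|\Gamma_iX_j^\top\|\le\mu$ for all distinct $i,j\le N$. If this fails, every query aborts.

Let $a_k$ be the stored value nearest to $\alpha_{N+1}$, and let $g_i=|a_i-a_k|$. Then $|a_i-\alpha_{N+1}|\ge g_i/2$. Define a window by
$$t=\max\{\omega,2C_2\mu\},\qquad V=\{i:g_i\le t\}.$$
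On regular inputs, Lemma 4(a) and (R2) give
$$\#\{i:g_i\le u\}\le4\rho Nu\quad\text{for }u\ge t,\qquad\text{and hence}\qquad\sum_{i\notin V}g_i^{-2}\le8\rho N/t.\tag{14}$$

*Outside the window.* Suppose that $i\notin V$ satisfies
$$\|\Gamma_iX_{N+1}^\top\|<g_i/(2C_2).\tag{15}$$
Then $|\alpha_i-a_i|<g_i/2$, so $\alpha_i$ and $a_i$ lie on the same side of $\alpha_{N+1}$. If (15) holds for all $i\notin V$, binary search among the $a_i$ gives their exact contribution to $p$.

To verify (15), use Lemma 2 with $M_i=2C_2\sqrt L\,\Gamma_i/g_i$ for $i\notin V$, with $M_i=0$ for $i\in V$, and with $A=C\rho^3/t$. These samplers are built in advance for every $k$ and every round. Query the sampler on each row $x$ of $X_{N+1}$.

An index violating (15) has $\|M_ix\|\ge1$ for some row, so it belongs to $S(x)$. Check the returned indices directly, and abort on a violation or an overflow. On regular inputs, (R1) excludes a violation, and (R1) with (14) excludes an overflow. This step takes time $\tilde O(\rho^3d/\omega)$.

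*Inside the window.* If $\omega\ge2C_2\mu$, leave all of $V$ undecided. On regular inputs, the resulting interval has length at most $4\rho\omega$ by (14).

Otherwise, check directly that $\mu_i\le\mu$ for each $i\in V$, and abort if this fails. Apply Lemma 4(b) with $m=\lceil C\mathcal L+1/(N\omega^2)\rceil$. Since $\omega\ge1/N$, we have $m=\tilde O(1/\omega)$, and each score in $V$ is found within
$$C\mathcal L\mu(\mu+\omega\sqrt N)\le C\mathcal L\rho^2\omega .$$
Leave undecided the indices whose comparison this error bound does not settle. On regular inputs, (R2) shows that there are $\tilde O(\rho^3N\omega)$ of them. Moreover, $|V|\le C\rho^2\sqrt N\le C\rho^3/\omega$, so the time is as claimed.

*Total cost.* The intervals are correct w.h.p. on every input. On regular inputs, the algorithm stops once their length is below $|p-\varepsilon|$. The rounds therefore cost $\tilde O(\rho^6d\min\{N,1/|p-\varepsilon|\})$ in total. Algorithm 2 is reached only if $|p-\varepsilon|=\tilde O(\rho^3/N)$. It then costs $\tilde O(\rho Nd)$, because (R2) implies $\Phi=O(\rho N\log N)$. Finally, the time is always $\tilde O(\rho^3N^2d)$, so the failure event does not change the expected bound. ∎

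### B.7 Proof of Corollary 5

In this section, constants may depend on $c_1,c_2,\Lambda$, and $N$ is large. Write $v_j=y_jx_j$ for $j\le N+1$. The query label may be the true label or a fixed one. In either case the $v_j$ are independent, have norm at most one, and have densities at most three times that of $\mathcal N(0,I/(4d))$.

For $S\subseteq\{1,\dots,N+1\}$, let $\theta^S$ minimize
$$F^S(\theta)=\sum_{j\notin S}\varphi(v_j^\top\theta)+\tfrac\Lambda2\|\theta\|^2,$$
and let $H^S$ be the Hessian there. Let $\mathcal G$ be the event on which both of the following hold:

1. $\|\sum_jv_jv_j^\top\|\le C$ and $\|\sum_jv_j\|\ge c\sqrt N$.
2. $|v_i^\top(H^S)^{-1}v_j|\le\mu:=C\sqrt{\log N/N}$ for all $i\le N$, all $j\ne i$, and $S\in\{\{i\},\{i,N+1\}\}$.

The first property fails with exponentially small probability. This follows from the Gaussian operator-norm and small-ball bounds, whose exponents absorb the factor $3^{N+1}$ when $C$ is large and $c$ is small.

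For the second property, $v_i$ is independent of $(H^S)^{-1}v_j$, which has norm at most $1/\Lambda$. Gaussian tails and a union bound give failure probability at most $N^{-3}$. On $\mathcal G$ we have $\kappa=O(1)$, and (R1) holds with $\rho=O(\sqrt{\log N})$.

*Spacing.* Fix a set $S\subseteq\{1,\dots,N\}$ of size $k=\lceil\log N\rceil$ and an interval $I$ of length $1/N$. We bound the probability that $\mathcal G$ holds and all the margins $m_i=v_i^\top\theta^{\{i\}}$, $i\in S$, lie in $I$.

Condition on $v_j$ for $j\notin S$, which fixes $\theta=\theta^S$. On $\mathcal G$, the objective $F^S$ is $C$-smooth and $\|\nabla F^S(0)\|\ge(c\sqrt N-k)/2$. We may therefore assume $\|\theta\|\ge c'\sqrt N$.

At the cost of a factor $3^k$, take the $v_j$, $j\in S$, to be Gaussian. Condition also on their components orthogonal to $\theta$. The remaining variables $b_j=v_j^\top\theta$ are independent, with densities at most $C\sqrt d/\|\theta\|\le C$.

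Let $b$ and $b'$ be two values for which the event holds. Mark the quantities of the second configuration by primes, and put $\delta=\|b-b'\|_\infty$. Choose $i\in S$ with $|b_i-b_i'|=\delta$. Both $\theta^{\{i\}}$ and $\theta'^{\{i\}}$ lie within $Ck$ of $\theta$. Hence, for $j\in S$,
$$\|v_j'-v_j\|\le C\delta/\sqrt N,\qquad(v_j'-v_j)^\top\theta'^{\{i\}}=(b_j'-b_j)\big(1+O(k/\sqrt N)\big).$$
The primed objective has zero gradient at $\theta'^{\{i\}}$. It follows that
$$\nabla F^{\{i\}}(\theta'^{\{i\}})=\sum_{j\in S\setminus\{i\}}t_jv_j+r,\qquad|t_j|\le C\delta,\quad\|r\|\le Ck\delta/\sqrt N .$$

Let $\Delta=\theta'^{\{i\}}-\theta^{\{i\}}$. Strong convexity gives $\|\Delta\|\le Ck\delta$, and we also know that $\|\Delta\|\le Ck$. Expanding the same gradient around $\theta^{\{i\}}$ writes it as $H^{\{i\}}\Delta+\sum_{j\ne i}\nu_jv_j$, with
$$\sum_j|\nu_j|\le C\|\Delta\|^2\le Ck^2\delta .$$
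Equate the two expressions and multiply by $v_i^\top(H^{\{i\}})^{-1}$. The second property of $\mathcal G$ gives $|v_i^\top\Delta|\le Ck^2\mu\delta$. Therefore
$$\frac1N\ge|m_i'-m_i|=\big|(v_i'-v_i)^\top\theta'^{\{i\}}+v_i^\top\Delta\big|\ge\frac\delta2 .$$

The admissible values of $b$ thus lie in a cube of side $2/N$, and the event has probability at most $(C/N)^k$. All margins are $O(N)$, so $O(N^2)$ grid intervals cover them. A union bound over these intervals and over $S$ gives total probability at most
$$CN^2\binom Nk\Big(\frac CN\Big)^k\le CN^2\Big(\frac{eC}k\Big)^k\le N^{-3}.$$
Any interval of length $1/N$ is covered by two grid intervals. Hence $(Z,\hat z)$ is $O(\log N)$-regular with probability at least $1-N^{-2}$.

*Expected time.* We can always take $\kappa=O(N)$, so the exponentially rare failure of the first property contributes negligibly. The other irregular inputs contribute at most $N^{-2}\cdot\tilde O(N^2d)$. It remains to average the bound of Theorem 4.

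For the true label, condition on the unordered collection of $N+1$ examples. The query is then uniform among them. Examples with equal p-values have equal scores. By (R2), at most $\rho+1$ choices of the query are regular and share any given p-value. Therefore
$$\mathbb E\Big[\mathbf 1\{\text{regular}\}\min\Big\{N,\frac1{|p-\varepsilon|}\Big\}\Big]\le\frac{\rho+1}{N+1}\sum_{r=1}^{N+1}\min\Big\{N,\frac1{|r/(N+1)-\varepsilon|}\Big\}=O(\rho\log N).$$
This proves the claim for the true label. If $\Pr(y\mid x)\ge\pi_0$, the expected time for both labels together is at most $1/\pi_0$ times the expected time for the true label. If $\varepsilon$ is uniform, then for each label $\int_0^1\min\{N,1/|p-\varepsilon|\}\,d\varepsilon=O(\log N)$. ∎
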